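# Self-Organised Islanding of Power Grids Takes Polynomially Many Migrations up to Four Islands and Can Take Exponentially Many with Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** A power grid can be divided into islands in a distributed way by letting boundary nodes migrate whenever this evens out the power imbalances of two islands. The process is known to stop, but its duration has not been determined. In this paper, we show that the worst case changes abruptly at five islands. With at most four islands, the number of migrations is polynomial in the number of nodes, for all topologies, real nodal powers and migration orders. With five islands, there are grids of bounded degree, with powers spanning an exponential range, on which every order takes exponentially many migrations. Deciding whether the process can reach the ideal average imbalance is then PSPACE-complete. The same threshold holds for the longest sequence of improving single-job moves on identical machines.

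## I. Introduction

Intentional Controlled Islanding protects a grid after a severe failure by splitting it into connected sections that operate on their own. The sections are usually computed centrally, see for example [1], [2]. Lo Iudice, Cardona-Rivera, Grotta, Coraggio and di Bernardo [3] proposed to let the nodes find them. In their strategy, a boundary node estimates the imbalances of the nearby islands by consensus, and migrates if this raises the smaller of the two imbalances concerned.

Since islanding is an emergency action and each migration requires a consensus computation, the number of migrations matters. It is shown to be finite in [3], and never exceeds twelve in the experiments reported there, which use two, three or four islands. This raises the question of whether a small number of islands is enough to guarantee fast convergence.

Related dynamics appear in load balancing on identical machines. Moving single jobs from a most loaded to a least loaded machine takes $O(n^2)$ steps for $n$ jobs [4], and this is tight [5]. If every improving move is allowed, superpolynomial sequences exist [6], [7], but these constructions use a number of machines that grows with $n$. On two machines, exponential sequences are known when three jobs may move at once [8]. For graphs, reachability between connected partitions under single-node moves is PSPACE-complete when the number of parts is unbounded and moves need not improve anything [9]. To our knowledge, it was not known whether improving single-job moves always converge in polynomially many steps on a fixed number $m\ge3$ of identical machines.

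In this paper, we answer the question for every fixed number of islands. Up to four islands, every sequence of migrations has polynomial length, whatever the nodal powers. From five islands on, there are grids where the process takes exponential time in every order, and predicting its outcome is PSPACE-complete. Thus the experiments in [3] cover exactly the numbers of islands for which a polynomial guarantee independent of the powers exists.

The upper bound follows from a geometric analysis of the way islands overtake one another. The lower bounds rest on a mechanism by which five islands repeatedly return small generators to the places they came from, although every migration improves the balance.

## II. Preliminaries and problem statement

*Power grid.* A grid is a connected undirected graph with $n$ nodes. Node $i$ has power $p_i\in\mathbb R$. It is a generator if $p_i>0$ and a load otherwise.

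*Islands and imbalances.* An island is a nonempty node set inducing a connected subgraph. We consider partitions $\Pi=\{\mathcal V_1,\dots,\mathcal V_{n_\mu}\}$ of the grid into $n_\mu$ islands, with imbalances $P_l=\sum_{i\in\mathcal V_l}p_i$. One island is *higher* than another if its imbalance is larger. The cost of a partition and its ideal value are

$$J=\frac1{n_\mu}\sum_l|P_l|,\qquad J^*=\frac1{n_\mu}\Big|\sum_i p_i\Big|. \tag{1}$$

We have $J\ge J^*$, with equality exactly when no two imbalances have strictly opposite signs.

*Migration rule.* Under the rule of [3], node $i$ may migrate from $\mathcal V_l$ to $\mathcal V_{l'}$ if it has a neighbour in $\mathcal V_{l'}$, the set $\mathcal V_l\setminus\{i\}$ is an island, and $\min(P_l,P_{l'})$ strictly increases. The last requirement is equivalent to

$$0<p_i<P_l-P_{l'}\qquad\text{or}\qquad P_l-P_{l'}<p_i<0. \tag{2}$$

So generators move to lower islands and loads move to higher ones. Nodes of zero power do not move; we do not consider the separate convention adopted for them in the experiments of [3].

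*Runs.* A *run* of length $K$ is a sequence $\Pi(0),\dots,\Pi(K)$ with one migration per step. It is *complete* if it cannot be extended.

By (2), the two new imbalances lie strictly between the two old ones. Hence $\sum_lP_l^2$ strictly decreases, as observed in [3], and $K<n_\mu^{\,n}$. Moreover, $\min_lP_l$ never decreases and $\max_lP_l$ never increases. A node whose absolute power exceeds the initial value of $\max_lP_l-\min_lP_l$ therefore never moves. We call it an *anchor*.

*Problem.* For which fixed values of $n_\mu$ is $K$ bounded by a polynomial in $n$? When it is not, can a good migration order restore such a bound?

## III. A threshold at five islands

Our answer has two ingredients:

1. a *decomposition of runs* according to how the islands change order, valid up to four islands;
2. a *binary counter* built from five islands.

We describe them and then state the results. All proofs are in Section V.

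### A. Decomposition of a run

At each step $k$, rank the islands by increasing imbalance, breaking ties by their indices. Let $\tau_k(q)$ be the rank at step $k+1$ of the island that has rank $q$ at step $k$.

A *pattern* $\mathcal S$ is a partition of the ranks into $|\mathcal S|$ blocks. For instance, $13|24$ has blocks $\{1,3\}$ and $\{2,4\}$. An *$\mathcal S$-stretch* is an interval of steps in which every $\tau_k$ maps each block to itself. We will need the patterns

$$123\quad(n_\mu=3),\qquad 1234,\ \ 14|23,\ \ 124|3,\ \ 134|2,\ \ 13|24\quad(n_\mu=4). \tag{3}$$

**Lemma 1.** *Let $\mathcal S$ be a pattern in (3). From any $\mathcal S$-stretch of $L$ steps, one can delete $O\big(n^{\,n_\mu-|\mathcal S|+1}\log(L+1)\big)$ steps so that each remaining interval is a stretch of a strictly finer pattern.*

### B. A counter on five islands

Call the islands $A_1,A_2,B_1,B_2,B_3$. Every node will be either an anchor or a *mobile* node that can visit exactly two islands. Let $N,M,H$ be positive integers.

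There are three *heavy* generators of power $2H$. Node $u$ moves between $A_1$ and $A_2$, node $v_1$ between $B_1$ and $B_2$, and node $v_2$ between $B_2$ and $B_3$. The grid is in *mode* $(s,h)$ if $u\in A_s$, the island $B_h$ has no heavy generator, and the other two $B$-islands have one each. We then call $B_h$ *vacant*, and define *residuals* $\alpha_1,\alpha_2,\beta_1,\beta_2,\beta_3$ by

$$\begin{aligned}
P_{A_{3-s}}&=-\tfrac14H+\alpha_{3-s}, & P_{B_h}&=\tfrac34H+\beta_h,\\
P_{A_s}&=\tfrac74H+\alpha_s, & P_{B_{h'}}&=\tfrac{11}4H+\beta_{h'}\quad(h'\ne h).
\end{aligned}\tag{4}$$

A change of mode leaves the residuals unchanged. While all residuals are at most $H/100$ in absolute value, (2) reduces to three rules.

- **(R1)** Node $u$ satisfies (2) if and only if $\alpha_s>\alpha_{3-s}$.
- **(R2)** A move of $v_1$ or $v_2$ satisfies (2) if and only if it passes the vacancy from $B_h$ to some $B_{h'}$ with $|h-h'|=1$ and $\beta_{h'}>\beta_h$.
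- **(R3)** A node with $0<|p_i|\le H/2$, at least one of whose two islands is an $A$-island, satisfies (2) if and only if it is a generator in the higher island or a load in the lower one. Moreover, $A_{s'}$ is higher than $B_{h'}$ exactly in mode $(s',h')$.

We add $N$ *stores*. Let $w_j=100^jM$. For each row $r$ of Table I, store $j$ has one generator of power $g_rw_j$. It moves between $A_s$ and $B_h$, where $(s,h)$ is the *pair* of that row. A store is *full* if its ten generators are in the $B$-islands, and *empty* if they are in the $A$-islands.

Initially, all stores are full, the mode is $(1,1)$, $\alpha_2=3M$, and the other residuals are zero. We take $H$ divisible by four and at least $100(3M+W)$, where $W$ is the total absolute power of the mobile nodes that are not heavy. The residuals then stay within $\pm H/100$.

**Table I.** One round. In units of $w_j$, $a_s$ is the total power of store $j$ received so far by $A_s$, and $b_h$ is the total given up by $B_h$.

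| Row $r$ | Pair | $g_r$ | $a_1,a_2$ | $b_1,b_2,b_3$ | Mode afterwards | Refill |
|---|---|---|---|---|---|---|
| 1 | (1,2) | 1 | 1, 0 | 0, 1, 0 | (1,1) | yes |
| 2 | (1,3) | 2 | 3, 0 | 0, 1, 2 | (1,1) | |
| 3 | (2,1) | 4 | 3, 4 | 4, 1, 2 | (1,2) | yes |
| 4 | (2,2) | 2 | 3, 6 | 4, 3, 2 | (1,3) | yes |
| 5 | (1,1) | 4 | 7, 6 | 8, 3, 2 | (2,3) | yes |
| 6 | (1,3) | 2 | 9, 6 | 8, 3, 4 | (2,2) | yes |
| 7 | (2,3) | 10 | 9, 16 | 8, 3, 14 | (2,2) | |
| 8 | (1,2) | 6 | 15, 16 | 8, 9, 14 | (2,1) | yes |
| 9 | (2,2) | 5 | 15, 21 | 8, 14, 14 | (2,1) | |
| 10 | (1,1) | 6 | 21, 21 | 14, 14, 14 | (1,1) | |

A *round of store $j$* goes through the rows in order. In each row, the generator of store $j$ moves to its $A$-island. Next, if the table shows a new mode, the corresponding heavy generator moves. Finally, if a *refill* is indicated, all generators of stores $1,\dots,j-1$ whose pair equals the current mode move to their $B$-island.

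**Lemma 2.** *Suppose that the mode is $(1,1)$, $\beta_1=\beta_2=\beta_3$ and $\alpha_2-\alpha_1=3M$. If store $j$ is full and stores $1,\dots,j-1$ are empty, then every move in a round of store $j$ satisfies (2). The round empties store $j$, fills stores $1,\dots,j-1$, and restores the assumptions on the mode and the residuals.*

If we read an empty store as the digit 1 and a full store as 0, a round adds one to a binary counter.

### C. Main results

**Theorem III.1.** *For every grid, all real nodal powers and every initial partition, every run satisfies*

$$K=O(n^6\log n)\ \text{ if } n_\mu=3,\qquad K=O(n^{11}\log^2n)\ \text{ if } n_\mu=4,$$

*with absolute constants. These bounds hold for any sequence of moves obeying (2), regardless of adjacency and connectivity.*

For $n_\mu=2$, the argument of [4] gives $K=O(n^2)$.

**Theorem III.2.** *Fix $n_\mu\ge5$. For every $N\ge1$ and for each property below, there is a grid with $O(N)$ nodes and integer powers of $O(N)$ bits, together with an initial partition, having that property:*

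*(i) the grid is planar with maximum degree three, and some run has length at least $2^N$;*

*(ii) the degrees are bounded by an absolute constant, and every complete run has length at least $2^N$.*

**Theorem III.3.** *Fix $n_\mu\ge5$. Given a grid with integer powers written in binary and an initial partition, it is PSPACE-complete to decide whether some run reaches $J=J^*$. Hardness holds even for instances in which either every complete run ends with $J=J^*$ or no run reaches it.*

In load balancing on identical machines, a move is *improving* if it strictly lowers the load experienced by the moved job. This is (2) with positive powers.

**Corollary 1.** *On at most four identical machines, every sequence of improving moves has length polynomial in the number of jobs. On five identical machines, $10N+8$ jobs of suitable positive sizes admit a sequence of at least $2^N$ improving moves.*

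*Remark 1.* As $K<n_\mu^{\,n}$, the worst case over grids with at most $n$ nodes is $2^{\Theta(n)}$ for every fixed $n_\mu\ge5$. Exponentially large integer powers are necessary for this, because with integer powers each migration lowers $\sum_lP_l^2$ by at least one.

## IV. Numerical example

Take $N=2$, $M=1$ and $H=10^8$, so that $w_1=100$ and $w_2=10^4$. The first round empties store 1. Table II follows the second round, which empties store 2 and refills store 1.

**Table II.** Residuals just before each heavy move. The bold entries are those compared in (R1) or (R2).

| Moment | $\alpha_1$ | $\alpha_2$ | $\beta_1$ | $\beta_2$ | $\beta_3$ | Heavy move |
|---|---|---|---|---|---|---|
| Start | 2100 | 2103 | −1400 | −1400 | −1400 | |
| Row 3 | 31100 | 42103 | **−40400** | **−11400** | −21400 | $v_1:B_2\to B_1$ |
| Row 4 | 30400 | 62103 | −40400 | **−30700** | **−21400** | $v_2:B_3\to B_2$ |
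| Row 5 | **70000** | **62103** | −80400 | −30700 | −21000 | $u:A_1\to A_2$ |
| Row 6 | 90000 | 61103 | −80400 | **−30700** | **−40000** | $v_2:B_2\to B_3$ |
| Row 8 | 150000 | 160403 | **−80400** | **−90000** | −140000 | $v_1:B_1\to B_2$ |
| Row 10 | **210000** | **210003** | −140000 | −140000 | −140000 | $u:A_2\to A_1$ |

Each heavy move almost exchanges two imbalances. It improves the balance very little, but it changes the directions in which the small generators can travel. At the end store 1 is full again, and the first round can be repeated.

## V. Proofs

### A. At most four islands

Write $m=n_\mu\le4$. In this subsection we use only (2), so a run means any sequence of moves obeying it, and islands may be arbitrary sets.

Call $q<m$ a *cut* of a pattern $\mathcal S$ if $\{1,\dots,q\}$ is a union of blocks. During an $\mathcal S$-stretch, the same islands occupy the ranks $1,\dots,q$. Generators can only enter their union and loads can only leave it. Hence **at most $n$ steps of a stretch cross a given cut**.

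The first lemma adapts the argument of [4].

**Lemma 3.** *If $|\mathcal S|\ge m-1$, an $\mathcal S$-stretch has $O(n^3)$ steps.*

*Proof.* While the ranking is constant, each node moves monotonically through the ranks, so there are at most $3n$ steps. This settles $|\mathcal S|=m$.

Otherwise, let $\{q,q'\}$, with $q<q'$, be the only block that is not a singleton. Delete the at most $3n$ steps that cross cuts, and consider a remaining interval. In it, all moves take place among the ranks $q,\dots,q'$, so the gap $G$ between the imbalances of ranks $q'$ and $q$ never increases.

An island of rank $q$ or $q'$ keeps its rank unless it takes part in the move. So the ranking changes only when a node $i$ moves between these two islands and exchanges their ranks. The gap then falls from $G>|p_i|$ to $2|p_i|-G<|p_i|$, and $i$ cannot move again in the interval. Each interval thus has at most $n$ changes of ranking and $O(n^2)$ steps. ∎

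Let $y(k)\in\mathbb R^m$ list the imbalances in increasing order, and put

$$d_q(k)=\sum_{q'\le q}\big(y_{q'}(k+1)-y_{q'}(k)\big),\qquad \ell_k=\sum_{q=1}^{m-1}d_q(k).$$

Bringing two entries closer while keeping their sum cannot decrease the sum of the $q$ smallest entries. This standard fact about majorization [10] holds because that sum is a symmetric concave function. Thus $d_q(k)\ge0$. Since $y(k+1)\ne y(k)$ and $d_0=d_m=0$,

$$0<\|y(k+1)-y(k)\|_\infty\le\ell_k. \tag{5}$$

Fix a pattern $\mathcal S$ in (3) and an $\mathcal S$-stretch of $L$ steps. Let $\|x\|_{\mathcal S}$ be the distance, in the maximum norm, from $x$ to the subspace of vectors that are constant on each block. This seminorm is invariant under every $\tau_k$ of the stretch. For a *centre* $z\in\mathbb R^m$, define

$$\rho_k=\|y(k)-z\|_{\mathcal S},\qquad R_k=\max(\rho_k,\rho_{k+1}).$$

All sums over $k$ below range over steps of the stretch. The next lemma bounds the distance travelled near the centre, in the spirit of the packed curves of [11].

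**Lemma 4.** *For every centre and every $R\ge0$,*

$$\sum_{k:\,R_k\le R}\ell_k\le24R+\sum_{i:\,|p_i|\le4R}|p_i|. \tag{6}$$

*In particular, every $R_k$ is positive.*

*Proof.* Choose a vector $\gamma$ as follows.

| $\mathcal S$ | $\gamma$ |
|---|---|
| $123$ | $(-1,0,1)$ |
| $1234$ or $14\vert23$ | $(-2,-1,1,2)$ |
| $124\vert3$ | $(-2,-1,0,3)$ |
| $134\vert2$ | $(-3,0,1,2)$ |
| $13\vert24$ | $(-1,-1,1,1)$ |

The entries of $\gamma$ sum to zero on each block, and $\|\gamma\|_1\le6$. Hence $\sigma_k=\gamma^{\mathsf T}(y(k)-z)$ satisfies $|\sigma_k|\le6\rho_k$. Summation by parts gives

$$\sigma_k-\sigma_{k+1}=\sum_{q=1}^{m-1}(\gamma_{q+1}-\gamma_q)\,d_q(k)\ge0. \tag{7}$$

Let $I$ be the set of steps with $R_k\le R$. From the start of the first step of $I$ to the end of the last, $\sigma$ falls by at most $12R$. Unless $\mathcal S=13|24$, the sum in (7) is at least $\ell_k$, and (6) follows.

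Now let $\mathcal S=13|24$. The same two islands have odd rank throughout the stretch. Let $\eta_k$ be the change in their total imbalance at step $k$. Then $\eta_k=d_1(k)-d_2(k)+d_3(k)$, while (7) equals $2d_2(k)$. Therefore

$$\ell_k=(\sigma_k-\sigma_{k+1})+\eta_k. \tag{8}$$

If node $i$ moves at step $k$, then $\eta_k\in\{0,\pm|p_i|\}$. For a fixed node, the nonzero values alternate in sign.

We claim that $\eta_k\ne0$ implies $|p_i|\le4R_k$. Such a move involves two consecutive ranks or the ranks 1 and 4. In the first case, the other two islands keep their ranks, because the new imbalances lie strictly between the old ones. In the second case, the islands of ranks 2 and 3 keep their parities and their relative order, and hence their ranks. In both cases, parity forces $\tau_k$ to be the identity. So $y_3-y_1$ changes by exactly $|p_i|$ in absolute value. As $y_3(k)-y_1(k)$ is within $2\rho_k$ of $z_3-z_1$, and likewise at time $k+1$, the claim follows.

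Consider the steps of $I$ at which a given node $i$ moves with $\eta_k>0$. The first contributes $|p_i|\le4R$. Between any two of them, $i$ makes a move with $\eta=-|p_i|$, at which $\sigma$ falls by at least $|p_i|$ by (8). These intermediate steps are distinct and lie between the first and last steps of $I$. Summing over the nodes gives

$$\sum_{k\in I}\max(\eta_k,0)\le12R+\sum_{i:\,|p_i|\le4R}|p_i|.$$

Together with (8), this proves (6). The last assertion follows from $R=0$ and (5). ∎

**Lemma 5.** *For every centre, $\sum_k\ell_k/R_k=O(n\log(L+1))$.*

*Proof.* Say that $x>0$ has *scale* $j\in\mathbb Z$ if $2^{j-1}<x\le2^j$. For any finite set $E$ of scales, (6) gives

$$\sum_{k:\ \mathrm{scale}(R_k)\in E}\frac{\ell_k}{R_k}
\le\sum_{j\in E}2^{1-j}\Big(24\cdot2^j+\sum_{i:\,|p_i|\le2^{j+2}}|p_i|\Big)\le48|E|+16n. \tag{9}$$

It therefore suffices to show that the positive values of $\rho_k$ have $O(n\log(L+1))$ different scales.

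We can write $y(k+1)=f_k(y(k))$, where $f_k$ adds $|p_i|$ to one coordinate, subtracts it from another, and permutes the coordinates by $\tau_k$. There are $O(n)$ such maps. Hence $\delta_k=\|f_k(z)-z\|_{\mathcal S}$ takes $O(n)$ values. Since $\rho_k=\|y(k+1)-f_k(z)\|_{\mathcal S}$, the triangle inequality gives

$$|\rho_{k+1}-\rho_k|\le\delta_k\le2R_k. \tag{10}$$

Put $\varepsilon_k=|\rho_{k+1}-\rho_k|/R_k\in[0,1]$. By (10), the steps with $R_k>L\delta_k$ contribute at most 1 to $\sum_k\varepsilon_k$. Every other step has $\delta_k/2\le R_k\le L\delta_k$, so these values of $R_k$ occupy $O(n\log(L+1))$ scales. By (5) we have $\varepsilon_k\le\ell_k/R_k$, and (9) yields

$$\sum_k\varepsilon_k=O(n\log(L+1)).$$

Each of $\rho_k,\rho_{k+1}$ is at least $1-\varepsilon_k$ times the other. So, between two times at which $\rho$ differs by a factor greater than two, $\prod(1-\varepsilon_k)\le1/2$ and hence $\sum\varepsilon_k\ge1/2$.

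Pick one time for each scale attained by $\rho$, and keep only the scales of the more frequent parity. The preceding observation applies between any two successive times kept. Hence the number of scales is at most $4\sum_k\varepsilon_k+2$, as required. ∎

*Proof of Lemma 1.* Scan the stretch, recording the edges $\{q,\tau_k(q)\}$ in a graph on the ranks. As soon as the components of this graph are the blocks of $\mathcal S$, close a *piece* and restart with no edges. After deleting the last step of each closed piece, all remaining intervals are stretches of strictly finer patterns. It remains to count the closed pieces.

Take one, let $\Lambda$ be the sum of its $\ell_k$, and choose a spanning forest of its graph. Each forest edge comes from some step $k$ and ranks $q$, $q'=\tau_k(q)$. The number $\theta=y_{q'}(k+1)-y_q(k)$ is the change in one island's imbalance, so it belongs to $\{0,\pm p_1,\dots,\pm p_n\}$. Define $z$ by $z_{q'}-z_q=\theta$ on every forest edge, and $z_q=0$ at the least rank of each block. The forest has $m-|\mathcal S|$ edges, so only $O(n^{m-|\mathcal S|})$ centres can arise.

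By (5), throughout the piece, $y_{q'}-y_q$ is within $2\Lambda$ of $\theta$ on each forest edge. Two coordinates of $y-z$ in the same block thus differ by at most $6\Lambda$, and $R_k\le3\Lambda$. The piece therefore contributes at least $1/3$ to the sum in Lemma 5 for its centre. So each centre arises from $O(n\log(L+1))$ pieces. ∎

*Proof of Theorem III.1.* For $m=3$, the run is a $123$-stretch. Lemmas 1 and 3 give $K=O(n^6\log(K+1))$, whence $K=O(n^6\log n)$.

For $m=4$, Lemma 1 splits the run into $O(n^4\log(K+1))$ single steps and stretches whose patterns have at least two blocks. There are three cases.

- With three or four blocks, the stretch has $O(n^3)$ steps by Lemma 3.
- With two blocks and a cut, at most $n$ steps cross the cut. Between them, the stretch consists of two independent runs on at most three islands each. It has $O(n^7\log n)$ steps, by the case $m=3$ and by Lemma 3 for $m=2$.
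- With two blocks and no cut, the pattern is in (3). Lemmas 1 and 3 give $O(n^6\log(K+1))$ steps.

Thus $K=O\big(n^{11}\log n\,\log(K+1)+n^{10}\log^2(K+1)\big)$, which implies the stated bound. ∎

*Remark 2.* The counter of Section III-B runs inside the pattern $13|245$. For this pattern, the only nondecreasing vector $\gamma$ with zero sum on each block is zero. This is where the proof of Lemma 4 fails for five islands.

### B. The counter

*Proof of Lemma 2.* In each row, the pair differs from the mode in force when the row begins. So the generator of store $j$ can move to its $A$-island by (R3). The same rule permits every refill.

From the move of row 1 until just before that of row 10,

$$\alpha_1-\alpha_2=w_j(a_1-a_2)+\xi,\qquad \beta_{h'}-\beta_h=w_j(b_h-b_{h'})+\xi_{hh'}, \tag{11}$$

where each error has absolute value at most $3M+42\sum_{j'<j}w_{j'}<w_j/2$. Strict inequalities between the totals in Table I therefore decide (R1) and (R2).

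The vacancy can move as prescribed after rows 3, 4, 6 and 8, because $4>1$, $3>2$, $4>3$ and $9>8$. Node $u$ can move after row 5, because $7>6$. For later use, note that no other move of the vacancy is possible in this period. Indeed, in every other comparison of the vacant $B_h$ with $B_{h\pm1}$, the table shows $b_h<b_{h\pm1}$.

A refill takes place in each of the six modes, so all lower stores become full. Emptying any store $j'$ adds $21w_{j'}$ to each $A$-island and removes $14w_{j'}$ from each $B$-island, and filling it does the opposite. After the move of row 10 we thus have $\beta_1=\beta_2=\beta_3$ and $\alpha_2-\alpha_1=3M$ again. By (R1), $u$ can return to $A_1$. ∎

*Proof of Theorem III.2(i).* Take $M=1$. Give each island a *spine*, which is a path with one node for each mobile node that may visit the island. Join each mobile node to its own spine node in each of its two islands.

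In each island, give all spine nodes but one the power $-10H$. Choose the remaining power so that the initial imbalance is as prescribed in (4); this power is at least $9H$. The imbalances differ by less than $4H$, so all spine nodes are anchors. Every move of a mobile node between its two islands preserves connectivity.

The maximum degree is three. Contracting the spines and regarding mobile nodes as edges gives $K_5$ without the edge $B_1B_3$, with some edges repeated. This multigraph is planar. Ordering each spine according to the cyclic order of the edges in a plane drawing makes the grid planar.

If $n_\mu>5$, attach a path of $2(n_\mu-5)$ anchors to an end of a spine. Divide it into islands of two nodes, with powers $-10H$ and $11H$. These islands never change.

By Lemma 2, we may repeatedly perform a round of the lowest full store. This gives $2^N-1$ rounds of at least 16 migrations each. The grid has $O(N)$ nodes, and $H$ can be chosen with $O(N)$ bits. ∎

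*Proof of Corollary 1.* The upper bound is Theorem III.1, with Lemma 3 for two machines. For the lower bound, replace each of the five spines by a single job whose size is the total power of the spine plus $2H$. These sizes are positive. All five imbalances rise by the same amount, so (2) is unaffected. There are $10N+3$ other jobs. ∎

### C. Forcing the counter

We now add a controller that makes every run follow the counter. Encoding logical constraints by connectivity is an idea from [9], and the controller adapts two standard devices of circuit design, dual-rail registers and the Johnson counter. Here, all of this must fit inside the same five islands, and every control move must satisfy (2). Every mobile node is attached to the spines as before.

*Clauses.* Let $C$ be a set of mobile nodes that may visit island $Y$. Add to $Y$ an anchor adjacent exactly to the nodes of $C$. This anchor is connected to the spine within $Y$ if and only if $Y$ contains a node of $C$. We give it power $-10H$ and compensate at the positive spine node.

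We can thus impose any conjunction of such clauses, and $Y$ is connected exactly when they all hold. In particular, an AND/OR condition on the presence in $Y$ of a bounded number of nodes needs a bounded number of anchors.

*Registers.* A *register* of weight $w\ge2$ consists of a generator of power $w-1$ and a load of power $-1$ that move between the same two islands. One of these, its *home*, is an $A$-island; the other is its *away* island. The register is *at rest* when its nodes are in different islands, and its *location* is then that of its generator. Changing the location transfers exactly $w$.

At rest, each statement about the location is equivalent to the presence of a particular node in either given island of the register. We call that node the *witness* of the statement in that island.

We use three kinds of registers.

- Each store generator of power $g_rw_j$ is replaced by a register of that weight.
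- For each $(s,h)\in\{(1,2),(1,3),(2,2),(2,1)\}$, a *probe* of weight 2 moves between $A_s$ and $B_h$. It starts in $B_h$.
- *Logic registers* of weight 2 move between $A_1$ and $A_2$, and have home $A_1$. Their locations represent truth values.

*Clock.* Let $D\ge5$ be odd. Put $c_0=u$, and add nodes $c_1,\dots,c_{D-1}$ moving between $A_1$ and $A_2$, where $c_t$ has power $(-1)^{t+1}$. Node indices are read modulo $D$.

The clock is at *position* $t\in\mathbb Z_{2D}$ if $c_t$ and $c_{t+1}$ are together, in $A_1$ for even $t$ and in $A_2$ for odd $t$, and every other cyclically consecutive pair is separated. Moving $c_{t+1}$ then leads to position $t+1$; we call this a *tick*. The clock starts at position 0.

The ticks into positions $D$ and $0$ move $u$. All other ticks satisfy (2) by (R3). Indeed, while $u\in A_1$ they take generators to $A_2$ and loads to $A_1$, and while $u\in A_2$ they do the opposite.

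*Instructions.* An instruction has the form "if the guard holds, send a given register to a given island". The *guard* is a conjunction of at most two literals of logic registers other than the target. Each register will be the target of at most two instructions.

Instructions occupy distinct, nonconsecutive positions outside $\{-1,0,D-1,D\}$. The position is even if the home of the target is $A_1$, and odd if it is $A_2$. Using clauses, we impose the following conditions.

- **(C1)** Each of $A_1,A_2$ contains one of any three cyclically consecutive clock nodes.
- **(C2)** The away island of each register contains one of its nodes.
- **(C3)** The home of each register contains one of its nodes, or else, for some instruction at a position $t$ targeting it, contains $c_t$, $c_{t+1}$ and the witnesses of all literals of the guard.
- **(C4)** For each instruction at a position $t$, the home of its target contains $c_{t+1}$, or $c_{t+2}$, or the witness of the negation of a guard literal, or the witness that the target is at its destination.

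They hold initially, with all registers at rest.

**Lemma 6.** *Suppose that the clock has just reached position $t$, or that the run is starting, and that all registers are at rest. Apart from moves of $v_1,v_2$, the following describes all possible migrations as long as the mode is unchanged.*

*(a) If $t$ carries no instruction with a true guard, only the next tick can occur, and it preserves connectivity.*

*(b) If the guard is true and the destination is the lower of the target's two islands, the target goes there in two forced moves, unless it is there already. The conclusion of (a) then holds.*

*(c) If the guard is true, the destination is the higher island, and the target is not there, no migration is possible.*

*Proof.* By (C1), the only clock nodes that might move are $c_t$ and $c_{t+1}$. Moving $c_t$ would undo the last tick. If $c_t\ne u$, this violates (R3). If $c_t=u$, it violates (R1), since position $t$ carries no instruction and $\alpha_1,\alpha_2$ have not changed since that tick. At the start of the run it violates (R1) because $\alpha_2>\alpha_1$.

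By (C2) and (C3), a register at rest is frozen unless the clock is at one of its instructions and the guard is true. The clock nodes alone satisfy the clause (C4) of an instruction at $t$, except at position $t+1$. With all registers at rest, that clause therefore blocks the tick from $t$ exactly when the guard is true and the target is not at its destination. This proves (a).

If the guard is true, (C2) allows only the target's node at home to move first. By (R3), it can do so exactly when the target is located in the higher island. This proves (c), and also (b) when the target is already at its destination.

In the remaining case, the home node moves. Both nodes are then away, and (C3) blocks the tick. The first node cannot return, by (R3), so the only move left is that of the second node to the home island. It satisfies (2), again by (R3).

Both moves respect (C1)–(C3). They also respect (C4): position $t-1$ carries no instruction, so at position $t$ every clause (C4) is satisfied by clock nodes. The target is now at rest at its destination. ∎

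*The program.* Take $N$ logic registers $x_1,\dots,x_N$, called *state registers*. They are true when located in $A_1$, and are initially false. Take a circuit of size $O(N)$ and bounded fan-out that computes

$$e_j=x_1\wedge\dots\wedge x_j,\qquad \varphi_j=e_{j-1}\wedge\neg x_j\qquad(e_0=\text{true}),$$

together with the digits of the binary number $x+1$. We use gates that are conjunctions of at most two literals, and outputs that are literals of gates. Each gate has a logic register, which is true when located in $A_2$ and is initially false. One more logic register, called *stop*, starts in $A_2$.

The following instructions are placed, in order, between positions $0$ and $D$, where $A_1$ is higher than $A_2$.

1. For each gate in topological order: if its conjunction holds, send it to $A_2$.
2. Send every state register to $A_2$.
3. If $e_N$, send stop to $A_1$.
4. Carry out Table I up to the store move of row 5.

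The following are placed between positions $D$ and $2D$, where $A_2$ is higher than $A_1$.

5. Carry out Table I from the refill of row 5 to the store move of row 10.
6. For each state register: if its new value computed by the circuit is true, send it to $A_1$.
7. Send every gate register to $A_1$.

In items 4 and 5, the table is translated as follows.

- The store move of row $r$ becomes, for each $j$: if $\varphi_j$, send the row-$r$ register of store $j$ to its $A$-island.
- Directly after the store move of row 1, send all four probes to their $A$-islands.
- Each move of the vacancy becomes: send the probe of the new mode to its $B$-island.
- A refill in mode $(s,h)$ becomes, for each $j$ and each register of store $j$ with pair $(s,h)$: if $e_j$, send it to $B_h$.

There are $O(N)$ instructions, so $D=O(N)$ suffices. Let $M$ be the number of nodes in the clock, the probes and the logic registers. This number does not depend on the powers, and we use it to define $w_j$ and $H$ as in Section III-B.

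*Proof of Theorem III.2(ii).* We show that every complete run performs $2^N-1$ cycles of the clock. The following invariant holds initially, and we verify it at each return to position 0:

> All registers are at rest, all gates are false, the probes and stop are at their initial locations, and the mode is $(1,1)$. Store $j$ is empty if $x_j$ is true and full otherwise.

Full and empty stores contribute equally to the two $A$-islands, and equally to the three $B$-islands. Hence, whenever each store is full or empty and the probes are in their $B$-islands,

$$\beta_1=\beta_2=\beta_3,\qquad M\le\alpha_2-\alpha_1\le5M. \tag{12}$$

Here we used that the control nodes of power $\pm1$ change $\alpha_2-\alpha_1$ from its initial value $3M$ by at most $2M$.

Assume the invariant, and suppose that $j$ is the least index with $x_j$ false. By Lemma 6, items 1 and 2 evaluate the circuit and clear the state. Item 3 is skipped. The vacancy cannot move during this time, by (12). The true guards in items 4 and 5 select exactly the round of store $j$.

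The first move of row 1 takes a load into $B_2$. It lowers $\beta_2$, so the vacancy stays in $B_1$. From the completion of row 1's store move until just before the completion of row 10's, (11) holds with an additional error of at most $2M+1$. This accounts for the control nodes and for a half-completed move of store $j$, whose load moves first. The total error is less than $w_j$. As in the proof of Lemma 2, the only moves of the vacancy that become possible are therefore the four prescribed ones.

Each of these four moves remains possible until it is made, since $v_1,v_2$ appear in no clause. It may be delayed while the clock advances to the next instruction, which addresses the probe of the new mode. That probe is in its $A$-island. Until the vacancy moves, its destination is the higher island, so Lemma 6(c) leaves the move of the vacancy as the only migration. Afterwards, Lemma 6(b) applies.

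Every other instruction of items 4 and 5 is thus reached in the mode prescribed by the table, and Lemma 6(a) or (b) applies to it. The tick into position $D$ satisfies (R1), by row 5 and (11).

After row 10, (12) holds again and the vacancy stays in $B_1$. Items 6 and 7 write $x+1$ and clear the gates. The tick into position 0 satisfies (R1) by (12), and restores the invariant.

So a complete run cannot end before all $x_j$ are true. When they are, it ends at item 3, by Lemma 6(c) and (12). It has then made at least $2D(2^N-1)\ge2^N$ migrations.

There are $O(N)$ clauses of bounded size, and each mobile node appears in a bounded number of them. The grid therefore has $O(N)$ nodes and bounded degree, and its powers have $O(N)$ bits. Further islands are added as in part (i). ∎

*Proof of Theorem III.3.* A run can be guessed and checked step by step in polynomial space. Membership follows from Savitch's theorem that NPSPACE equals PSPACE [12].

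For hardness, we use the following problem. Given a circuit $F:\{0,1\}^N\to\{0,1\}^N$ and a word $\omega$, decide whether some iterate $F^t(\omega)$, $t\ge0$, has first bit 1. It is PSPACE-hard, because $F$ can compute the next configuration of a polynomial-space machine, with the first bit marking acceptance. It suffices to examine $t<2^N$.

Add $N$ state registers holding $\omega$, and extend the circuit so that each cycle replaces their content by its image under $F$. Let one gate copy their first bit. Also add an *accept* register of weight $H/2$ between $A_2$ and $B_2$, starting in $B_2$. Its generator is not counted in $W$ when $H$ is chosen. Just before item 3, insert the instruction: if the copied bit is true, send accept to $A_2$. The spine powers are again chosen to give the prescribed initial residuals. The grid is constructed in polynomial time.

Until the guard of this instruction is true, the accept register is frozen and the preceding proof applies unchanged. By (4), one imbalance is negative and the others are positive, so $J>J^*$. If no iterate has first bit 1, this holds throughout every run.

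Otherwise, every complete run reaches the instruction with a true guard, since it is visited for $t=0,\dots,2^N-1$ before the stop instruction takes effect. The mode is then $(1,1)$. The load of the accept register moves to $B_2$, which does not release the vacancy, and its generator then moves to $A_2$. Both moves are forced by Lemma 6(b).

Now $P_{A_2}\ge H/4-H/100>0$, and all other imbalances are still positive. The minimum imbalance never decreases, so $J=J^*$ for the rest of the run. ∎

## VI. Conclusions

We determined the numbers of islands for which the migration rule of [3] is guaranteed to stop after a number of steps polynomial in the size of the grid, independently of the powers. The guarantee holds up to four islands. From five islands on it fails, on suitable grids for every migration order, and predicting whether the ideal cost is reached is PSPACE-complete.

The exponents in Theorem III.1 are not claimed to be optimal. The lower bounds are worst-case results that need a very wide range of powers, so they do not predict slow convergence on typical transmission systems. We leave open whether a planar grid with a fixed number of islands can be slow in every migration order.
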